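Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Fenchel Duality for Finitely Generated Nearly Convex Functions Can Be Undecidable

**Abstract.** We consider Fenchel duality for a nearly convex and a nearly concave function generated by finitely many points, whose coordinates are rational polynomials in the two near convexity constants $\alpha$ and $\beta$. For every transcendental $\alpha$ and a dense set of values of $\beta$, no algorithm decides whether strong duality holds, even when the gap is known to be 0 or 1. For computable constants we give such an algorithm in every case except that of distinct, algebraically dependent transcendental numbers.

**Key Words.** Fenchel duality, nearly convex functions, finitely generated functions, undecidability.

## 1 Introduction and Preliminaries

In the polyhedral case Fenchel's duality theorem needs no interior points (cf. Ref. 1, Theorem 31.1). If $f$ is polyhedral convex, $g$ is polyhedral concave, both are proper and their domains meet, then the problems

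$$(P)\quad\inf_{x\in\mathbb R^n}\,[f(x)-g(x)],\qquad\qquad (D)\quad\sup_{u\in\mathbb R^n}\,\{g^*(u)-f^*(u)\}$$

are in *strong duality*: their values $v(P)$ and $v(D)$ coincide and $(D)$ has a solution.

Boţ, Grad and Wanka (Ref. 2) extended the nonpolyhedral part of the theorem to functions that are nearly convex, respectively nearly concave, in the sense of Refs. 3-4. They assumed that $\mathrm{ri}(\mathrm{dom}(f))\cap\mathrm{ri}(\mathrm{dom}(g))$, $\mathrm{ri}(\mathrm{epi}(f))$ and $\mathrm{ri}(\mathrm{hyp}(g))$ are nonempty, and observed that $f$ and $g$ may have different near convexity constants. The related results in Refs. 5-6 also use relative interior points.

In this note we ask what becomes of the polyhedral part. The natural counterpart of a polyhedral function is a nearly convex function generated by finitely many points. Its domain is countable, so the above conditions fail outside trivial cases, and strong duality may or may not hold. Can one tell from the generators which case occurs? We show that for suitable pairs of different constants one cannot (Theorem 2.1). For computable constants this can only happen when they are distinct, transcendental and algebraically dependent (Theorem 3.1).

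The closest algorithmic result known to us concerns both constants equal to $1/2$ and rational data. Then $(P)$ is a dyadic linear program, solvable in polynomial time (Ref. 7). Hulls of two points under a fixed convex combination were described in Refs. 8-9. Linear systems over $\mathbb N[t]$ are known to be undecidable (Ref. 10), but there positivity is coefficientwise, while here it turns out to be pointwise. Our reduction uses the arithmetic coding of counter machines due to Minsky and Conway (Refs. 11-12). Section 3 borrows from Refs. 13-14 the idea of gluing locally positive solutions of polynomial systems.

Let $\alpha\in(0,1)$. A set is *$\alpha$-convex* if it contains $\alpha x+(1-\alpha)y$ whenever it contains $x$ and $y$. We write $\mathrm{co}_\alpha(X)$ for the smallest $\alpha$-convex set containing $X$, and $\Delta_\alpha^k=\mathrm{co}_\alpha\{e_1,\dots,e_k\}\subseteq\mathbb R^k$. A function $f$ is *$\alpha$-convex* if $f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)$ for $x,y\in\mathrm{dom}(f)$, and *$\alpha$-concave* if $-f$ is $\alpha$-convex. Inequalities between vectors are componentwise.

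The $\alpha$-convex function *generated* by $(a_i,r_i)\in\mathbb R^n\times\mathbb R$, $1\le i\le k$, and the $\beta$-concave function generated by $(b_j,s_j)$, $1\le j\le k'$, are

$$f(x)=\inf\Big\{\sum p_ir_i: p\in\Delta_\alpha^k,\ \sum p_ia_i=x\Big\},\qquad g(x)=\sup\Big\{\sum q_js_j: q\in\Delta_\beta^{k'},\ \sum q_jb_j=x\Big\}.$$

Thus $f$ is the largest $\alpha$-convex function with $f(a_i)\le r_i$ for all $i$, and

$$v(P)=\inf\Big\{\sum p_ir_i-\sum q_js_j:\ p\in\Delta_\alpha^k,\ q\in\Delta_\beta^{k'},\ \sum p_ia_i=\sum q_jb_j\Big\}.\tag{1}$$

The conjugates are $f^*(u)=\max_i(u^Ta_i-r_i)$ and $g^*(u)=\min_j(u^Tb_j-s_j)$. Hence $(D)$ is a linear program, and $v(D)$ is the value of (1) with $p$ and $q$ ranging over the ordinary simplices. Strong duality means $v(P)=v(D)<+\infty$.

For fixed $\alpha,\beta\in(0,1)$ we denote by $\mathrm{SD}(\alpha,\beta)$ the following decision problem. The input consists of $n$ and the generators, with coordinates given as rational polynomials in $\alpha$ and $\beta$. The question is whether strong duality holds.

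**Example 1.1.** Let $\alpha=1/2$. Generate $f$ by $(0,0),(1,1)$ and $g$ by $(1/3,0),(1,0)$. Then $f(x)=x$ on the dyadic rationals in $[0,1]$, and $v(D)=1/3$. For $\beta=1/2$ the points $(1+2\cdot4^{-j})/3$ are feasible, so $v(P)=1/3$. For $\beta=1/3$ every feasible point lies in $\mathbb Z[1/2]\cap\mathbb Z[1/3]=\mathbb Z$, so $v(P)=1$.

We shall use two classical facts. The first follows from Pólya's theorem after dividing out the zeros at 0 and 1.

**Lemma 1.1.** (see Refs. 15-16)

(i) If $P\in\mathbb Z[t]$ is positive on $(0,1)$, then for all large $m$ one has $P=\sum_{j=0}^mc_jt^j(1-t)^{m-j}$ with integers $c_j\ge0$.

(ii) A continuous real function on $[0,1]$ that vanishes at 0 and 1 is a uniform limit of elements of $\mathbb Z[t]$.

For $k=2$, part (a) of the next lemma is contained in Ref. 9.

**Lemma 1.2.** Let $\alpha\in(0,1)$.

(a) $\Delta_\alpha^k$ consists of the vectors $P(\alpha)$, where $P\in\mathbb Z[t]^k$, $\sum P_i=1$, and each $P_i$ is either zero or positive on $(0,1)$.

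(b) If $B\in\mathbb N$ and $P\in\mathbb Z[t]^d$ satisfies $|P_i|<B$ on $[0,1]$ for all $i$, then $P(\alpha)\in\mathrm{co}_\alpha(\mathbb Z^d\cap[-B,B]^d)$.

**Proof.** By induction on $m$, the set $\mathrm{co}_\alpha(X)$ contains $\sum_j\alpha^j(1-\alpha)^{m-j}x_j$ whenever each $x_j$ is a sum of $\binom mj$ points of $X$. For large $m$ write $P=\sum_jt^j(1-t)^{m-j}x_j$ with integer vectors $x_j$.

In (a), Lemma 1.1 (i) gives $x_j\ge0$, and $\sum P_i=1$ shows that the components of $x_j$ add up to $\binom mj$. So $x_j$ is a sum of $\binom mj$ unit vectors. Conversely, the set described in (a) is $\alpha$-convex and contains the unit vectors.

In (b), Lemma 1.1 (i) applied to $B\pm P_i$ bounds the components of $x_j$ in modulus by $B\binom mj$. So $x_j$ is a sum of $\binom mj$ integer points of the cube. $\square$

## 2 Undecidability of Strong Duality

Throughout this section $\alpha\in(0,1)$ is transcendental. We call $\beta\in(0,1)$ *admissible* if $\Phi(\alpha,\beta)=0$ for some $\Phi\in\mathbb Z[t,y]$ with the following properties:

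(A1) $\Phi$ is monic of degree 3 in $y$ and irreducible over $\mathbb Q(t)$;

(A2) $\Phi\equiv(y-t)(y-t^2)(y-t^3)\pmod 2$;

(A3) for $t\in[0,1]$, all complex zeros of $\Phi(t,\cdot)$ satisfy $|y-1/2|<3/4$.

The point is that $\Phi$ is irreducible, but modulo 2 it splits into the graphs of $t$, $t^2$ and $t^3$. Note that a monic cubic over $\mathbb Z[t]$ is irreducible exactly when it has no zero in $\mathbb Z[t]$.

**Example 2.1.** Take $\Phi=(y-t)(y-t^2)(y-t^3)-2t^5(1-t)^5$. For $t\in[0,1]$ and $|y-1/2|\ge3/4$, the product has modulus at least $1/64$ and the last term at most $1/512$. This gives (A3).

A zero $r\in\mathbb Z[t]$ would satisfy $(r-t)(r-t^2)(r-t^3)=2t^5(1-t)^5$. If $\deg r\le3$, the left side has degree at most 9. Otherwise its leading coefficient is a cube. Both cases are impossible, so (A1) holds.

Since $\Phi(\alpha,\alpha)<0<\Phi(\alpha,1)$, there is an admissible $\beta\in(\alpha,1)$. For $\alpha=\pi/4$ one gets $\beta\approx0.7905$.

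**Lemma 2.1.** The admissible numbers are dense in $(0,1)$.

**Proof.** Fix $\beta_0\in(0,1)$ and a continuous $b:[0,1]\to[0,1]$ with $b(0)=0$, $b(\alpha)=\beta_0$ and $b(1)=1$. Put

$$\Phi_0=(y-t)(y-t^2)(y-t^3)-2t(1-t).$$

The difference $(y-b(t))^3-\Phi_0$ has degree at most 2 in $y$, and its coefficients vanish at $t=0$ and $t=1$. By Lemma 1.1 (ii) there is a monic cubic $\Phi\equiv\Phi_0\pmod 4$ whose coefficients are uniformly as close as we wish to those of $(y-b(t))^3$. All zeros of $\Phi(t,\cdot)$ are then uniformly close to $b(t)$. So (A2) and (A3) hold, and $\Phi(\alpha,\cdot)$ has a real zero close to $\beta_0$.

Suppose $\Phi$ has a zero $r\in\mathbb Z[t]$. By (A2), $r=t^c+2s$ with $c\in\{1,2,3\}$ and $s\in\mathbb Z[t]$. Reducing $\Phi(t,r)=0$ modulo 4 gives

$$t(1-t)\equiv s\prod_{c'\in\{1,2,3\}\setminus\{c\}}(t^c-t^{c'})\pmod 2.$$

Only the right side is divisible by $t^2$, a contradiction. This proves (A1). $\square$

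From now on let $\beta$ be admissible. For $Q\in\mathbb Z[y]$, let $U_Q+V_Qy+W_Qy^2$ be the remainder of $Q$ on division by $\Phi$, where $U_Q,V_Q,W_Q\in\mathbb Z[t]$.

**Lemma 2.2.**

(a) For $U,V,W\in\mathbb Z[t]$, one has $Q(\beta)=U(\alpha)+\beta V(\alpha)+\beta^2W(\alpha)$ if and only if $(U,V,W)=(U_Q,V_Q,W_Q)$.

(b) $Q(t^c)\equiv U_Q+t^cV_Q+t^{2c}W_Q\pmod 2$ for $c=1,2,3$.

(c) $\mathbb Z[\alpha]\cap\mathbb Z[\beta]=\mathbb Z$.

(d) There is a constant $C$ such that every element of $\mathbb F_2[y]$ has a representative $Q\in\mathbb Z[y]$ with $|Q|,|U_Q|,|V_Q|,|W_Q|\le C$ on $[0,1]$.

**Proof.** Part (a) holds because $\alpha$ is transcendental and, by (A1), the numbers $1,\beta,\beta^2$ are linearly independent over $\mathbb Q(\alpha)$. Part (b) follows from (A2) by substituting $y=t^c$.

For (c), suppose that $Q$ is nonconstant and $Q(\beta)\in\mathbb Z[\alpha]$. Then $V_Q=W_Q=0$. This persists when we subtract $Q(0)$ and divide by the greatest common divisor of the coefficients. So we may assume that $Q$ is nonconstant modulo 2. But (b) gives $Q(t)\equiv U_Q\equiv Q(t^2)\pmod 2$, which is impossible by degree.

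For (d), every element of $\mathbb F_2[y]$ has a representative

$$Q=\sum_i(\varepsilon_i+\varepsilon_i'y)\,(y(1-y))^i,\qquad\varepsilon_i,\varepsilon_i'\in\{0,1\}.$$

On the disc $|y-1/2|\le3/4$ we have $|y(1-y)|\le13/16$ and $|\varepsilon_i+\varepsilon'_iy|\le9/4$, hence $|Q|\le12$. By (A3) and Hermite's interpolation formula, for $t\in[0,1]$,

$$U_Q(t)+V_Q(t)y+W_Q(t)y^2=\frac1{2\pi i}\oint_{|\zeta-1/2|=3/4}\frac{Q(\zeta)}{\Phi(t,\zeta)}\,\frac{\Phi(t,\zeta)-\Phi(t,y)}{\zeta-y}\,d\zeta .$$

The last quotient is a fixed polynomial in $t,\zeta,y$. By compactness, $|\Phi(t,\zeta)|$ is bounded away from zero for $t\in[0,1]$ and $\zeta$ on the circle. Comparing coefficients of $y$ gives the bound. $\square$

We next express a halting problem by linear equations. There is a two-counter machine for which the set of initial counter values leading to a halt is not recursive (Ref. 11, Chapter 14). Let $\Sigma$ be its set of nonhalting states and $\sigma_0\in\Sigma$ its initial state. Code the counter values $(a,b)$ by $2^a3^b$. With $c=2$ for the first counter and $c=3$ for the second, the instructions become the following rules, where $j=0,1,2,\dots$:

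- an increment is $(\sigma,j)\to(\sigma',cj)$;
- a decrement of a nonzero counter is $(\sigma,cj)\to(\sigma',j)$;
- the branch taken at a zero counter is $(\sigma,cj+d)\to(\sigma'',cj+d)$, with one rule for each $0<d<c$.

Thus we have a finite set $R$ of rules $\rho$ of the form

$$(\sigma_\rho,\ c_\rho j+d_\rho)\to(\sigma'_\rho,\ c'_\rho j+d_\rho),\qquad c_\rho,c'_\rho\in\{1,2,3\}.$$

Exactly one pair $(\rho,j)$ applies to each configuration $(\sigma,\nu)$ with $\sigma\in\Sigma$ and $\nu\ge0$. The set $H$ of those $N\ge1$ for which the computation from $(\sigma_0,N)$ halts is not recursive.

**Lemma 2.3.** One has $N\in H$ if and only if there are $Y_\rho\in\mathbb F_2[t]$, $\rho\in R$, such that

$$\sum_{\sigma_\rho=\sigma}t^{d_\rho}Y_\rho(t^{c_\rho})+\sum_{\sigma'_\rho=\sigma}t^{d_\rho}Y_\rho(t^{c'_\rho})=\delta_{\sigma\sigma_0}t^N\qquad\forall\sigma\in\Sigma.\tag{2}$$

**Proof.** Regard the configurations as vertices of a graph and the pairs $(\rho,j)$ as its edges. A family $(Y_\rho)$ corresponds to a finite set of edges, containing $(\rho,j)$ when $t^j$ occurs in $Y_\rho$. The coefficient of $t^\nu$ on the left of (2) is the parity of the degree of $(\sigma,\nu)$, with loops counted twice. So (2) says that $(\sigma_0,N)$ is the only nonhalting configuration of odd degree.

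The edges of a halting computation have this property. Conversely, if a finite edge set has it, then the component of $(\sigma_0,N)$ contains a second vertex of odd degree, which must be a halting configuration. Since the machine is deterministic, one end of an edge leads to a halt if and only if the other does. Hence $N\in H$. $\square$

**Theorem 2.1.** Let $\alpha\in(0,1)$ be transcendental and let $\beta$ be admissible. There exist $n$, a unit vector $e\in\mathbb R^n$, a finitely generated $\alpha$-convex function $f$ and a finitely generated $\beta$-concave function $g$, with generators in $\mathbb Z[\alpha,\beta]^{n+1}$, such that the problems

$$(P_N)\quad\inf_{x\in\mathbb R^n}\,[f(x)-g(x-\alpha^Ne)],\qquad N\ge1,$$

and their Fenchel duals $(D_N)$ have optimal solutions and satisfy

$$v(D_N)=0,\qquad v(P_N)=\begin{cases}0,&\text{if }N\in H,\\1,&\text{otherwise.}\end{cases}$$

In particular, $\mathrm{SD}(\alpha,\beta)$ is undecidable for a dense set of $\beta\in(0,1)$.

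**Proof.** For $z=(u,v,w,h)\in\mathbb R^R\times\mathbb R^R\times\mathbb R^R\times\mathbb R^\Sigma$, put

$$z_{\rho,c}=u_\rho+\alpha^cv_\rho+\alpha^{2c}w_\rho,\qquad c=1,2,3.$$

Define a linear map $L$ into $\mathbb R^R\times\mathbb R^\Sigma$ by

$$L(z)_\rho=u_\rho+\beta v_\rho+\beta^2w_\rho,\qquad L(z)_\sigma=2h_\sigma+\sum_{\sigma_\rho=\sigma}\alpha^{d_\rho}z_{\rho,c_\rho}+\sum_{\sigma'_\rho=\sigma}\alpha^{d_\rho}z_{\rho,c'_\rho},$$

and consider the equation

$$L(z)=(q,\ \alpha^Ne_{\sigma_0}).\tag{3}$$

Suppose (3) holds with all components of $z$ in $\mathbb Z[\alpha]$ and with $q_\rho=Q_\rho(\beta)$, $Q_\rho\in\mathbb Z[y]$. By Lemma 2.2 (a), the numbers $u_\rho,v_\rho,w_\rho$ are the values at $\alpha$ of $U_{Q_\rho},V_{Q_\rho},W_{Q_\rho}$. As $\alpha$ is transcendental, the $\Sigma$-components of (3) are identities in $\mathbb Z[t]$. By Lemma 2.2 (b) they reduce modulo 2 to (2), with $Y_\rho=Q_\rho\bmod 2$. Thus $N\in H$.

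Conversely, let $N\in H$. Lift a solution of (2) to polynomials $Q_\rho$ as in Lemma 2.2 (d), and define $q,u,v,w$ from them as above. Solving the $\Sigma$-components of (3) for $h_\sigma$ gives, by (2) and Lemma 2.2 (b), the values at $\alpha$ of polynomials with integer coefficients. All polynomials involved are smaller in modulus on $[0,1]$ than some integer $B$, which depends only on $C$ and the machine. Let $I$ and $J$ be the sets of integer points of the cubes $[-B,B]^{3|R|+|\Sigma|}$ and $[-B,B]^{R}$. By Lemma 1.2 (b), equation (3) has a solution with $z\in\mathrm{co}_\alpha(I)$ and $q\in\mathrm{co}_\beta(J)$.

Now take $\mathbb R^n=\mathbb R^R\times\mathbb R^\Sigma\times\mathbb R$ and $e=(0,e_{\sigma_0},0)$. We generate $f$ by the points

$$(L(z),0)\ \ (z\in I),\qquad e_n,\qquad e+e_n,$$

assigning to each its last coordinate as value. We generate $g$ by the points $(q,0,\lambda)$ with $q\in J$ and $\lambda\in\{0,1\}$, all with value 0. Then $f(x)=x_n$ on $\mathrm{dom}(f)$ and $g=0$ on $\mathrm{dom}(g)$.

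If $x$ is feasible for $(P_N)$, then $x_n\in\mathbb Z[\alpha]\cap\mathbb Z[\beta]\cap[0,1]$. By Lemma 2.2 (c), $x_n\in\{0,1\}$. The point $\alpha^Ne+e_n$ is feasible, because $\alpha^N\in\mathrm{co}_\alpha\{0,1\}$. So $v(P_N)\in\{0,1\}$ and this value is attained.

A point of $\mathrm{dom}(f)$ with $x_n=0$ puts no weight on the last two generators. Hence a feasible point with $x_n=0$ exists if and only if (3) has a solution with $z\in\mathrm{co}_\alpha(I)$ and $q\in\mathrm{co}_\beta(J)$. We have seen that this is equivalent to $N\in H$.

Finally, (3) always has the real solution $q=u=v=w=0$, $h=\alpha^Ne_{\sigma_0}/2$, which lies inside the cubes. Hence the linear relaxation of $(P_N)$ has value at most 0, and so $v(D_N)\le0$. The dual objective vanishes at the origin, which is therefore optimal. The last assertion follows from Lemma 2.1. $\square$

**Remark 2.1.** If $\alpha$ is computable, as in Example 2.1, then so is $\beta$. Arithmetic and comparisons in $\mathbb Q(\alpha,\beta)$ are then effective, and $v(D)$ can always be computed exactly. Nevertheless, no condition that can be checked by an algorithm is both necessary and sufficient for strong duality. This remains true when $f$ and $g$ are fixed and only a translation varies.

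**Remark 2.2.** The convex relaxation of $(P_N)$ is regular. Indeed, $L$ is onto, so $\alpha^Ne$ lies in the relative interior of the facet $x_n=0$ of $\mathrm{conv}(\mathrm{dom}(f))$. Therefore $\alpha^Ne+e_n/2$ belongs to the relative interiors of the convex hulls of both domains.

## 3 Decidable Cases

We use the following standard algorithms:

- computing the solution set of a linear system over $\mathbb Z[t]$ (Ref. 17);
- linear programming over a computable ordered field, integer linear programming, and Hermite normal forms (Ref. 18);
- decision procedures for the first-order theories of $\mathbb R$ and of each $\ell$-adic field $\mathbb Q_\ell$ (Refs. 19-20).

Put $T=t(1-t)$.

**Lemma 3.1.** Let $\alpha\in(0,1)$, $P\in\mathbb Z[t]^k$ and $K\in\mathbb Z[t]^{k\times r}$. Assume that

(i) $P(t)>0$ for all $t\in(0,1)$ sufficiently close to 0 or 1;

(ii) for every $t\in(0,1)$, the space $P(t)+K(t)\mathbb R^r$ contains a positive vector.

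Then some vectors $P+KW$, $W\in\mathbb Z[t]^r$, are positive on $(0,1)$. Their values at $\alpha$ are dense in $\{p\in P(\alpha)+K(\alpha)\mathbb R^r:p\ge0\}$.

**Proof.** By (ii) the positive vectors are dense in this set, so fix a positive $p$ in it. Near each point of $(0,1)$ some constant $w$ makes $P+Kw$ positive, and near the endpoints $w=0$ does. A partition of unity gives a continuous $w:[0,1]\to\mathbb R^r$, vanishing near 0 and 1, such that $P+Kw$ is positive on $(0,1)$ and equals $p$ at $\alpha$.

For some $m$ and $\varepsilon>0$, every component of $P+Kw$ is at least $\varepsilon T^m$ on $[0,1]$. By Lemma 1.1 (ii), approximate $w/T^m$ uniformly by $W'\in\mathbb Z[t]^r$. For a close enough approximation, $P+KT^mW'$ is positive on $(0,1)$ and its value at $\alpha$ is as close to $p$ as we wish. $\square$

**Lemma 3.2.** Let $\alpha,\beta$ be computable. Assume that $\alpha=\beta$, or that one of them is transcendental over the field generated by the other. Then $f(x)$ and $g(x)$ can be computed exactly from the generators and $x$, when all coordinates lie in $\mathbb Q[\alpha,\beta]$.

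**Proof.** By symmetry it suffices to treat $f$. We go through the finitely many possible supports of $p\in\Delta_\alpha^k$, discarding the other generators. By Lemma 1.2 (a), we must then minimize $\sum P_i(\alpha)r_i$ over the $P\in\mathbb Z[t]^k$ that are positive on $(0,1)$ and satisfy

$$\sum P_i=1,\qquad\sum P_i(\alpha)a_i=x.\tag{4}$$

Expand in a basis of $\mathbb Q(\alpha)[\beta]$ over $\mathbb Q(\alpha)$ consisting of powers of $\beta$, and clear denominators. This turns (4) into a linear system over $\mathbb Z[t]$. If $\alpha$ is algebraic, the equations coming from the second condition contain additional unknown multiples of its primitive minimal polynomial. We thus find either that (4) has no solution, or a description $P_0+K\mathbb Z[t]^r$ of all solutions $P$.

Condition (ii) of Lemma 3.1 for $P_0$ is necessary for the existence of a positive solution, and it can be tested by Ref. 19.

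Next we decide whether some solution is positive just to the right of 0. Order $\mathbb Q(t)$ by the sign for small $t>0$. By linear programming over this field, we either get a negative answer or find $w\in\mathbb Q(t)^r$ with $\hat P=P_0+Kw>0$. Choose a positive $\theta\in t\mathbb Z[t]$ with $\theta w\in\mathbb Z[t]^r$. Let $m$ be the largest order of vanishing at 0 of a component of $\theta\hat P$. If $P=P_0+KW>0$ with $W\in\mathbb Z[t]^r$, then

$$(1-\theta)P+\theta\hat P=P_0+K\big((1-\theta)W+\theta w\big)$$

is another solution. It exceeds $\theta\hat P$, so its components vanish to order at most $m$. It therefore suffices to look for $W$ of degree at most $m$ such that each component of $P_0+KW$ is nonzero modulo $t^{m+1}$, with positive lowest coefficient. This amounts to finitely many integer linear programs. The endpoint 1 is treated in the same way.

Suppose all three tests succeed. Since $t$ and $1-t$ generate the unit ideal of $\mathbb Z[t]$, the Chinese remainder theorem yields a single solution that is positive near both endpoints. By Lemma 3.1, the required infimum is the minimum of $\sum p_ir_i$ over the nonnegative $p\in P_0(\alpha)+K(\alpha)\mathbb R^r$. This is a linear program over $\mathbb Q(\alpha,\beta)$. $\square$

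**Lemma 3.3.** Let $\alpha$ be algebraic. A positive vector $p$ lies in $\Delta_\alpha^k$ if and only if

(i) $\sum p_i=1$;

(ii) $p\in(1-\alpha)e_i+\alpha e_j+\alpha(1-\alpha)\mathbb Z[\alpha]^k$ for some $i,j$;

(iii) $\tau(p)>0$ for every embedding $\tau:\mathbb Q(\alpha)\to\mathbb R$ with $\tau(\alpha)\in(0,1)$.

**Proof.** Necessity follows from Lemma 1.2 (a), because there $P(0)$ and $P(1)$ are unit vectors.

Conversely, write $p=P(\alpha)$ with $P=(1-t)e_i+te_j+TS$ and $S\in\mathbb Z[t]^k$. By (i), we may replace $S_1$ by $-\sum_{l>1}S_l$, so that $\sum P_l=1$. Let $\mu\in\mathbb Z[t]$ be the minimal polynomial of $\alpha$, and let $\mathbf 1=(1,\dots,1)^T$. Add to $S$ a large integer multiple of

$$\mu^2\big[(1-t)(\mathbf 1-ke_i)+t(\mathbf 1-ke_j)\big].$$

This changes neither $P(\alpha)$ nor $\sum P_l$. It makes $S_l(0)>0$ for $l\ne i$ and $S_l(1)>0$ for $l\ne j$, so $P$ is positive near the endpoints.

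Apply Lemma 3.1 to the matrix $K$ with columns $\mu(e_l-e_1)$. Its hypothesis (ii) is clear where $\mu(t)\ne0$, and follows from (iii) where $\mu(t)=0$. Since $K(\alpha)=0$, Lemma 1.2 (a) gives $p\in\Delta_\alpha^k$. $\square$

**Theorem 3.1.** Let $\alpha,\beta\in(0,1)$ be computable. Then $\mathrm{SD}(\alpha,\beta)$ is decidable in each of the following cases:

(a) $\alpha=\beta$;

(b) one of the constants is transcendental over the field generated by the other;

(c) both constants are algebraic.

**Proof.** As $(D)$ is a linear program, it suffices to compute $v(P)$ exactly.

(a) By Lemma 1.2 (a), the products $(p_iq_j)$ of $p\in\Delta_\alpha^k$ and $q\in\Delta_\alpha^{k'}$ form an element of $\Delta_\alpha^{kk'}$. Conversely, the two marginals of an element of $\Delta_\alpha^{kk'}$ lie in $\Delta_\alpha^k$ and $\Delta_\alpha^{k'}$. Hence $v(P)$ is the value at 0 of the $\alpha$-convex function generated by the points $(a_i-b_j,\ r_i-s_j)$, and Lemma 3.2 applies.

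(b) By symmetry, let $\alpha$ be transcendental over $\mathbb Q(\beta)$. Write $a_i=\sum_la_{il}(\alpha)\beta^l$ with $a_{il}\in\mathbb Q[t]^n$, using a finite set of powers of $\beta$ that are linearly independent over $\mathbb Q$. By Lemma 1.2 (a), each $x\in\mathrm{dom}(f)$ has the form

$$x=\sum_lx_l(\alpha)\beta^l,\qquad x_l=\sum_iP_ia_{il},$$

where the $P_i$ are nonnegative on $[0,1]$ and add up to 1. The $x_l$ therefore have a known common denominator and a known bound on $[0,1]$.

If also $x\in\mathrm{dom}(g)$, then $x$ is a combination of the $b_j$ with coefficients in $\mathbb Z[\beta]$. This bounds its degree in $\alpha$ over $\mathbb Q(\beta)$, and hence the degrees of the $x_l$. So the feasible points belong to a computable finite list, on which we evaluate $f-g$ by Lemma 3.2.

(c) Fix the supports of $p$ and $q$, discard the other generators, and fix the indices in Lemma 3.3 (ii) for both vectors. There are finitely many such choices. Substituting the expressions in (ii), we obtain an unknown $z$ in $G=\mathbb Z[\alpha]^k\times\mathbb Z[\beta]^{k'}$. Using the power bases of $\mathbb Q(\alpha)$ and $\mathbb Q(\beta)$, regard $G$ as a group with $\mathbb Z^d\subseteq G\subseteq\mathbb Q^d$.

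Let $\iota$ be the linear map on $\mathbb R^d$ that lists the images of the components of $z$ under the embeddings in Lemma 3.3 (iii). Our task is to find the infimum of an affine function of $\iota(z)$ subject to

$$z\in G\cap F,\qquad\iota(z)\in\Omega.\tag{5}$$

Here $F$ is a rational affine subspace, and $\Omega$ is the bounded open box given by $0<\tau(p_i)<2$ and the same conditions on $q$. All coefficients are algebraic. We solve (5) for arbitrary $F$ by induction on its dimension.

Let $M$ be the rational matrix that multiplies the first $k$ components by $\alpha$ and the others by $\beta$. Let $m$ be a common denominator of its entries. For a prime $\ell$, let $E_\ell\subseteq\mathbb Q_\ell^d$ be the invariant subspace of $M$ belonging to the eigenvalues of $\ell$-adic absolute value greater than 1. It is zero unless $\ell\mid m$. The $\mathbb Z_\ell$-module generated by $G$ is

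$$G_\ell=E_\ell+\mathbb Z_\ell^d.$$

Indeed, $E_\ell=\bigcup_jM^j(E_\ell\cap\mathbb Z_\ell^d)$. On the other hand, modulo $E_\ell$, multiplication by $\alpha$ satisfies a monic equation over $\mathbb Z_\ell$ of degree at most $[\mathbb Q(\alpha):\mathbb Q]$, and likewise for $\beta$. As for any subgroup of $\mathbb Q^d$, a rational vector lies in $G$ if and only if it lies in every $G_\ell$.

The groups $G_\ell$ are open, and $\mathbb Z[1/m]$ is dense in $\prod_{\ell\mid m}\mathbb Q_\ell$. Hence $G\cap F\ne\emptyset$ if and only if $F$ meets $\mathbb Z[1/m]^d$ and, for each $\ell\mid m$, the extension of $F$ to $\mathbb Q_\ell$ meets $G_\ell$. These conditions are decidable by Refs. 18 and 20. So assume $G\cap F\neq\emptyset$.

Let $F_0$ be the direction space of $F$, and put $\mathbb Q_\infty=\mathbb R$ and $E_\infty=\ker\iota$. Let $\mathcal Y$ be the space of rational linear forms on $F_0$ that vanish on $E_\ell\cap(F_0\otimes\mathbb Q_\ell)$ for $\ell=\infty$ and for all primes $\ell\mid m$. After extension of scalars each $E_\ell$ is spanned by eigenvectors of $M$. Thus $\mathcal Y$ can be computed by linear algebra in a splitting field.

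Suppose first that $\mathcal Y\ne\{0\}$. Take a rational affine function $\chi$ on $F$ whose linear part is a nonzero element of $\mathcal Y$. For $\ell=\infty$ and for each $\ell\mid m$, it extends to an affine function on $\mathbb Q_\ell^d$ that is constant along $E_\ell$. This gives computable bounds for the real and $\ell$-adic absolute values of $\chi(z)$ under (5). At the remaining primes $z$ is integral. So $\chi(z)$ lies in a computable finite set, and the induction hypothesis applies to the corresponding level sets of $\chi$.

Suppose now that $\mathcal Y=\{0\}$. We claim that $\iota(G\cap F_0)$ is dense in $\iota(F_0\otimes\mathbb R)$. Otherwise, by Kronecker's theorem, some nonzero linear form $\chi$ on $F_0\otimes\mathbb R$ factors through $\iota$ and is integral on $G\cap F_0$. It is rational, since $G\cap F_0$ contains the lattice $\Lambda=\mathbb Z^d\cap F_0$.

Given a prime $\ell$ and $z\in E_\ell\cap(F_0\otimes\mathbb Q_\ell)$, choose $z'\in\Lambda\otimes\mathbb Z[1/\ell]$ with $z-z'\in\Lambda\otimes\mathbb Z_\ell$. Then $z'$ lies in $G_\ell$ and is integral at all other primes, so $z'\in G\cap F_0$. Hence $\chi(z)\in\mathbb Z_\ell$. The same holds for every multiple of $z$, so $\chi(z)=0$. Thus $\chi\in\mathcal Y$, a contradiction.

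By the claim, the condition $z\in G$ can be dropped from (5), with $z$ now real, without changing the infimum. What remains is a linear program with real algebraic data. $\square$

**Remark 3.1.** Theorem 3.1 covers all pairs of computable constants except the distinct, algebraically dependent transcendental ones. By Theorem 2.1, this exception cannot be removed. For a computable transcendental $\alpha$, the problem is decidable at $\beta=\alpha$ and at every algebraic $\beta$, but undecidable for a dense set of computable $\beta$. We do not classify the exceptional pairs completely. Some of them are decidable, for instance $\beta=1-\alpha$, which defines the same functions as $\beta=\alpha$.

## References

1. Rockafellar, R. T., *Convex analysis*, Princeton University Press, Princeton, 1970.

2. Boţ, R. I., Grad, S. M., and Wanka, G., *Fenchel's duality theorem for nearly convex functions*, Journal of Optimization Theory and Applications, Vol. 132, No. 3, pp. 509–515, 2007.

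3. Green, J. W., and Gustin, W., *Quasiconvex sets*, Canadian Journal of Mathematics, Vol. 2, pp. 489–507, 1950.

4. Aleman, A., *On some generalizations of convex sets and convex functions*, L'Analyse Numérique et la Théorie de l'Approximation, Vol. 14, pp. 1–6, 1985.

5. Boţ, R. I., Kassay, G., and Wanka, G., *Strong duality for generalized convex optimization problems*, Journal of Optimization Theory and Applications, Vol. 127, No. 1, pp. 45–70, 2005.

6. Boţ, R. I., Grad, S. M., and Wanka, G., *Almost convex functions: conjugacy and duality*, Generalized Convexity and Related Topics, Lecture Notes in Economics and Mathematical Systems, Vol. 583, Springer, Berlin, 2007.

7. Abdi, A., Cornuéjols, G., Guenin, B., and Tunçel, L., *Dyadic linear programming and extensions*, arXiv:2309.04601, 2023.

8. Pinch, R. G. E., *a-convexity*, Mathematical Proceedings of the Cambridge Philosophical Society, Vol. 97, pp. 63–68, 1985.

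9. Fenner, S., Green, F., and Homer, S., *Fixed-parameter extrapolation and aperiodic order*, arXiv:1212.2889, 2018.

10. Narendran, P., *Solving linear equations over polynomial semirings*, Proceedings of the 11th IEEE Symposium on Logic in Computer Science, pp. 466–472, 1996.

11. Minsky, M. L., *Computation: finite and infinite machines*, Prentice-Hall, Englewood Cliffs, 1967.

12. Conway, J. H., *Unpredictable iterations*, Proceedings of the Number Theory Conference, University of Colorado, Boulder, pp. 49–52, 1972.

13. Einsiedler, M., Mouat, R., and Tuncel, S., *When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?*, Monatshefte für Mathematik, Vol. 140, pp. 267–283, 2003.

14. Dong, R., *Solving homogeneous linear equations over polynomial semirings*, Proceedings of the 40th Symposium on Theoretical Aspects of Computer Science, 2023.

15. Hardy, G. H., Littlewood, J. E., and Pólya, G., *Inequalities*, 2nd Edition, Cambridge University Press, Cambridge, 1952.

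16. Ferguson, L. B. O., *Approximation by polynomials with integral coefficients*, American Mathematical Society, Providence, 1980.

17. Aschenbrenner, M., *Ideal membership in polynomial rings over the integers*, Journal of the American Mathematical Society, Vol. 17, pp. 407–441, 2004.

18. Schrijver, A., *Theory of linear and integer programming*, Wiley, Chichester, 1986.

19. Tarski, A., *A decision method for elementary algebra and geometry*, 2nd Edition, University of California Press, Berkeley, 1951.

20. Ax, J., and Kochen, S., *Diophantine problems over local fields II*, American Journal of Mathematics, Vol. 87, pp. 631–648, 1965.
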